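# CHECKERBOARD LIMITS IN BIAXIALLY STRESSED REGIONS OF OPTIMUM SHEETS ON UNIFORM TRIANGULAR MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the checkerboard in a finite element discretized optimum sheet has a definite limit. The sheet is homogeneous, has constant thickness bounds and is loaded on its boundary. It is discretized by linear triangles of constant thickness on a uniform mesh with parallel diagonals. Unilateral contact and a zero lower bound are allowed.

On the set where the limit thickness is intermediate and the stress is biaxial, we define an explicit function $q$ of the stress and the strain gradient. Where $q\neq0$, we prove that the thicknesses of the two triangles of a square converge strongly to two different limits. These are as far apart as the bounds permit, and the sign of $q$ tells which is the larger. No regularity of the solution is assumed. For all but countably many mesh orientations, $q\ne0$ at almost every point of this set where the strain gradient is nonzero. For conforming approximations of $H^2$ solutions which are biaxial wherever the thickness is intermediate, we also find the first-order term of the error in the optimal stiffness.

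**Key words:** optimum sheet; checkerboard pattern; linear triangle; unilateral contact; strong convergence

## 1 INTRODUCTION

Checkerboards in topology optimization are normally regarded as noise. We show that, for one standard discretization, their limiting amplitude and phase can be read off from the solution of the continuous problem. We first recall what is known.

### 1.1 Checkerboards and the convergence of designs

The variable thickness sheet of Rossow and Taylor [1] is the convex model problem of topology optimization. Petersson [2] proved existence of solutions in the presence of unilateral contact and vanishing thickness, and Petersson and Haslinger [3] proved weak* convergence of finite element designs. Petersson and Patriksson [4] solved large instances with linear triangles. Nearly all their designs showed checkerboards, which they removed by averaging the thickness over the two triangles of each rectangle. They proved that this *mean-value strategy* preserves weak* convergence.

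Later work concerns causes and remedies; see the survey [5]. Díaz and Sigmund [6] computed the artificial stiffness of prescribed checkerboards of quadrilaterals. Jog and Haber [7] related the patterns to the instability of mixed methods. Similar oscillations have been observed for the transport density, which is the scalar analogue of the thickness [8].

The closest convergence theorem is that of Petersson [9]. For nine-node quadrilaterals he proved strong convergence of the thickness, assuming a regular and biaxial optimal stress field, and he showed by example that convergence can fail in general. Papadopoulos [10] proved strong convergence for regularized problems. For the linear Stokes problem, Johnson and Pitkäranta [11] analysed an element with checkerboard pressure modes. To our knowledge, the limit of a persisting checkerboard in an optimal design has not been identified before.

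### 1.2 The question and the answer

*Which checkerboard does the optimization select, and what remains of it after the mean-value strategy?*

Let the thickness bounds be $\alpha\geq0$ and $\beta$, and put $m(h)=\min\{h-\alpha,\beta-h\}$. On each square of side $\delta$, let $h_\delta^-$ and $h_\delta^+$ be the optimal thicknesses of the lower left and upper right triangles. Let $\tilde h$, $\tilde e$ and $\tilde\sigma$ be the thickness, strain and stress of the weak limit, and let $S$ be the set where $\alpha<\tilde h<\beta$ and $\det\tilde\sigma\ne0$. In the setting of Section 2 we prove that

$$h_\delta^\pm\to\tilde h\pm m(\tilde h)\operatorname{sgn}q\quad\text{strongly on }\{x\in S: q(x)\neq0\},\tag{1}$$

where

$$q=(\tilde\sigma_{11}+\tilde\sigma_{12})\,\partial_2\tilde e_{11}+(\tilde\sigma_{12}+\tilde\sigma_{22})\,\partial_1\tilde e_{22}.\tag{2}$$

The existence of these derivatives on $S$ is part of the result. If $\alpha=0$ and $\tilde h\le\beta/2$, then (1) says that one triangle is emptied and the other receives $2\tilde h$. It also shows that the mean-value strategy converges strongly on the same set.

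For a conforming approximation with an $H^2$ displacement, and with biaxial stress wherever the thickness is intermediate, we prove that the discrete and continuous saddle values satisfy

$$\Pi_\delta=J^*+\frac\delta2\int_Sm(\tilde h)\,|q|\,dx+o(\delta).\tag{3}$$

The inequality "$\geq$" needs conformity only.

The theorem of [9] is sometimes quoted for arbitrary conforming displacement spaces (see Section 2.6 of [10]). Our first example shows that it does not extend to linear triangles, even when the solution is unique, analytic and biaxial.

The mechanism is simple. The exact strain energy density is constant on $S$, whereas that of an interpolant differs by about $\delta q$ between the two triangles of a square. It therefore pays to move material into one of them. The difficulty is to detect so small a difference without a global error estimate and, when $\alpha=0$, without coercivity. We do so by an interior analysis at the length scale $\sqrt\delta$.

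The use of biaxiality comes from [9], and that of mesh translations from Nitsche and Schatz [12]. We also use the div–curl lemma of Murat and Tartar [13] and a blow-up argument in the manner of Fonseca and Müller [14].

### 1.3 Preview

Section 2 states the problems. Section 3 gives an interior estimate weighted by the thickness, and Section 4 derives from it the convergence of strain gradients. Section 5 proves (1) and (3), and treats rotated meshes. Section 6 contains two examples.

## 2 FORMULATION OF THE OPTIMUM SHEET PROBLEM

### 2.1 The continuous problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Let $E$ be a constant, symmetric, positive definite elasticity tensor, and put $W(A)=\frac12EA:A$. With $e(u)$ the symmetric gradient and $t\in L^2(\Gamma_t)^2$, the potential energy is

$$J_h(u)=\int_\Omega hW(e(u))\,dx-\int_{\Gamma_t}t\cdot u\,d\Gamma .$$

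The closed convex set $\mathcal U\subset H^1(\Omega)^2$ is defined by prescribed displacements on $\Gamma_d$ and by $u\cdot n\le g$ on the contact boundary $\Gamma_c$. Either part may be empty. For constants $0\le\alpha<V/|\Omega|<\beta$, the designs form the set

$$\mathcal H=\Big\{h\in L^\infty(\Omega):\ \alpha\le h\le\beta,\ \int_\Omega h=V\Big\}.$$

The problem is to find $(\tilde u,\tilde h)\in\mathcal U\times\mathcal H$ such that

$$(SJ)\qquad J_h(\tilde u)\le J_{\tilde h}(\tilde u)=J^*\le J_{\tilde h}(u),\qquad\forall(u,h)\in\mathcal U\times\mathcal H.$$

We write $\tilde e=e(\tilde u)$, $\tilde\sigma=E\tilde e$, $\tilde\tau=\tilde h\tilde\sigma$ and $\tilde w=W(\tilde e)$.

**Definition 2.1 (Grey and biaxial sets)** *The grey set is $G=\{\alpha<\tilde h<\beta\}$, and its biaxial part is $S=G\cap\{\det\tilde\sigma\ne0\}$.*

These sets are only assumed to be measurable.

### 2.2 The discretized problem

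For $z=(i,j)\in\mathbb Z^2$, cut the square $\delta z+(0,\delta)^2$ into a lower left triangle $T_z^-$ and an upper right triangle $T_z^+$. We call the sign the *type* of the triangle. We consider triangulations of $\Omega$, with $\delta\to0$, which coincide with this one on each compact subset of $\Omega$ once $\delta$ is small.

Displacements are continuous and piecewise linear, with the boundary conditions imposed at the nodes. Designs are the elementwise constant members of $\mathcal H$. Let $(u_\delta,h_\delta)$ be any saddle point of $J$ over these sets and $\Pi_\delta$ its value. Define $e_\delta,\sigma_\delta,\tau_\delta,w_\delta$ as above. Throughout, we assume that

$$(A)\qquad u_\delta\rightharpoonup\tilde u\ \text{ in }H^1,\qquad h_\delta\overset{*}{\rightharpoonup}\tilde h\ \text{ in }L^\infty,\qquad(\tilde u,\tilde h)\text{ solves }(SJ).$$

This is the convergence which [3] provides along subsequences.

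The discrete optimality conditions give

$$\int_\Omega\tau_\delta:\nabla v=0\quad\text{for all finite element fields $v$ of compact support,}\tag{4}$$

and a multiplier $\kappa_\delta$ such that, with $y_\delta=w_\delta-\kappa_\delta$,

$$y_\delta>0\ \Rightarrow\ h_\delta=\beta,\qquad y_\delta<0\ \Rightarrow\ h_\delta=\alpha.\tag{5}$$

Since $h_\delta<\beta$ somewhere, $\kappa_\delta\geq0$. Also $\kappa_\delta\le w_\delta$ on $\{h_\delta>\alpha\}$, whose area is bounded below. Hence $\kappa_\delta$ is bounded. It suffices to prove our theorems along a subsequence of any given subsequence, so we extract subsequences freely and assume $\kappa_\delta\to\kappa$.

For an elementwise constant $f$, let $f_z^\pm$ be its value on $T_z^\pm$, and let $f^\pm$ equal $f_z^\pm$ on the whole square. Outside the squares, $f^\pm=f$. The mean-value strategy produces $\bar h_\delta=\frac12(h_\delta^++h_\delta^-)$.

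### 2.3 Notation and elementary facts

Unless otherwise stated, bounds and limits are taken on compact subsets $K$ of $\Omega$, and $\|\cdot\|$ is the $L^2$ norm. We write $Q_r=(-r,r)^2$, $\operatorname{av}$ for a mean value, $I$ for nodal interpolation, and $D_sf=f(\cdot+s)-f$. A *kernel* is a function $0\le\eta\in C_c^\infty(Q_1)$ of integral one, and

$$f^r(x)=\int\eta(\xi)f(x+r\xi)\,d\xi.$$

We use three facts repeatedly. First, if $f_\delta$ is bounded in $L^2$, $A\subset K$ is measurable and $r\to0$, then

$$\sup_{s\in Q_r}\Big|\int_AD_sf_\delta\Big|\to0,\tag{6}$$

because the translates of $1_A$ converge in $L^2$.

Second, for a fixed $\chi\in C_c^\infty(\Omega)$ and a finite element field $v$, the interpolation estimate on each triangle gives the pointwise bound

$$|\nabla(I(\chi v)-\chi v)|\le C\delta\,\big(|\nabla\chi||\nabla v|+|v|+\delta|\nabla v|\big).\tag{7}$$

Third, the normal strain along an edge is the same on both sides of it, and the three edge directions determine a symmetric matrix. Hence $|e(v)|$ on a triangle is at most $C$ times its sum over the three neighbours, all of which have the opposite type. We call this the *edge property*.

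## 3 INTERIOR ESTIMATES

### 3.1 Convergence of the strains

**Lemma 3.1** (a) *We have $(h_\delta+\tilde h)|e_\delta-\tilde e|^2\to0$ in $L^1$, $\operatorname{div}\tilde\tau=0$, and $\tilde w=\kappa$ a.e. on $G$.*

(b) *If $r\to0$ and $r/\delta\to\infty$, then $h_\delta^r\to\tilde h$ in measure on $S$.*

**Proof** By (4), $|\int\tau_\delta:\nabla v|\le C\delta\|\nabla^2v\|$ for smooth $v$ supported in $K$. Hence the weak limit $\tau$ of $\tau_\delta$ is divergence free, and

$$\|\operatorname{div}\tau_\delta^r\|_{H^{-1}}\le C\delta/r,\qquad\|\operatorname{div}\tau_\delta^r\|\le C\delta/r^2.\tag{8}$$

Testing (4) with $I(\chi u_\delta)$ and using (7), we find

$$\int\chi\,\tau_\delta:e_\delta\to-\int\tilde u\cdot\tau\nabla\chi=\int\chi\,\tau:\tilde e.$$

Let $\hat h=\beta$ where $\tilde w\geq\kappa$, and $\hat h=\alpha$ elsewhere. It follows that the left side of the identity

$$\begin{aligned}(\tau_\delta-\hat h\tilde\sigma):(e_\delta-\tilde e)={}&(h_\delta+\hat h)W(e_\delta-\tilde e)+(h_\delta-\hat h)y_\delta\\&+(\hat h-h_\delta)(\tilde w-\kappa)+(h_\delta-\hat h)(\kappa_\delta-\kappa)\end{aligned}$$

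tends to zero in distributions. The last term tends to zero and the other three are nonnegative, so each tends to zero in $L^1$. The third gives $\tilde h=\hat h$ where $\tilde w\ne\kappa$. Thus $\tilde w=\kappa$ on $G$, and $\tilde h\le\hat h$. The first then gives the asserted convergence. In particular $\tau_\delta-h_\delta\tilde\sigma\to0$ in $L^2$, so $\tau=\tilde\tau$.

For (b), note that $\tau_\delta^r-h_\delta^r\tilde\sigma\to0$ in $L^2$. The matrix fields $(h_\delta^r-\tilde h)\tilde\sigma$ tend weakly to zero in $L^2$, and by (8) their divergences tend to zero in $H^{-1}$. By the div–curl lemma [13], the determinants of such $2\times2$ fields tend to zero in distributions. These determinants are $(h_\delta^r-\tilde h)^2\det\tilde\sigma$. Hence every weak* limit of $(h_\delta^r-\tilde h)^2$ vanishes on $S$. ∎

### 3.2 An identity for mesh translations

For an integer $N\geq1$ put $\rho=N\delta$. Let $\langle\cdot\rangle$ be the mean over the $(2N+1)^2$ vectors $s\in\delta\mathbb Z^2\cap\overline{Q}_\rho$. These translations preserve the type of a triangle. Define

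$$\phi=\langle D_su_\delta\rangle,\qquad R_s(x)=D_sh_\delta(x)\,y_\delta(x+s).$$

By (5),

$$R_s(x)=(\beta-h_\delta(x))\max\{y_\delta(x+s),0\}+(h_\delta(x)-\alpha)\max\{-y_\delta(x+s),0\}\geq0.\tag{9}$$

**Lemma 3.2** *For $\chi\in C_c^\infty(\Omega)$ and small $\rho$,*

$$\begin{aligned}\int\chi\,\langle h_\delta W(D_se_\delta)+R_s\rangle={}&\int\langle D_s\chi\rangle h_\delta y_\delta+\int\phi\cdot\tau_\delta\nabla\chi\\&+\int\tau_\delta:\nabla(I(\chi\phi)-\chi\phi).\end{aligned}\tag{10}$$

**Proof** Since $W$ is quadratic,

$$\tau_\delta:D_se_\delta=h_\delta D_sy_\delta-h_\delta W(D_se_\delta)=D_s(h_\delta y_\delta)-R_s-h_\delta W(D_se_\delta).$$

Insert this in (4) with $v=I(\chi\phi)$, and use the symmetry $s\mapsto-s$ to move $D_s$ onto $\chi$. ∎

### 3.3 A weighted second-order estimate

For $x$ interior to a triangle, let

$$v_x(s)=u_\delta(x+s)-u_\delta(x)-\nabla u_\delta(x)s,$$

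$$a_r(x)^2=r^{-2}\operatorname{av}_{Q_r}|e(v_x)|^2,\qquad b_r(x)^2=\operatorname{av}_{Q_r}\big(r^{-2}|\nabla v_x|^2+r^{-4}|v_x|^2\big).$$

In the next lemma the weight is evaluated only at the centre $x$. This lets us use the unweighted Korn inequality even when $\alpha=0$.

**Lemma 3.3** *For each compact $K$ there are $C$ and $r_0>0$ such that, for small $\delta$,*

$$\int_Kh_\delta\,b_r^2\le C,\qquad\delta\le r\le r_0.\tag{11}$$

*Moreover, $\tilde e\in L^p_{loc}$ for every finite $p$.*

**Proof** Put $|v|_r^2=\operatorname{av}_{Q_r}(|\nabla v|^2+r^{-2}|v|^2)$. Let $r_j=2^{-j}r$ for $0\le j\le L$, where $\delta\le r_L<2\delta$. Korn's inequality gives infinitesimal rigid motions $p_j$ with $|v_x-p_j|_{r_j}\le Cr_ja_{r_j}(x)$. Since $v_x$ vanishes on a triangle of area $\delta^2/2$ in $Q_{r_L}$, also $|p_L|_{r_L}\le Cr_La_{r_L}(x)$. For affine $p$ we have $|p|_r\le C|p|_{r_j}$. Summing the differences $p_j-p_{j+1}$ therefore yields

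$$b_r\le C\sum_{j=0}^L2^{-j}a_{r_j}.\tag{12}$$

Further, $\phi(x)=\langle v_x(s)\rangle$ and $\nabla\phi(x)=\langle\nabla v_x(s)\rangle$. Equivalence of norms on each triangle gives

$$|\phi|+\rho|\nabla\phi|\le C\rho^2b_{2\rho}.\tag{13}$$

Take $0\le\zeta\in C_c^\infty(\Omega)$ equal to one on $K$, and $r_0$ small compared with the distance from its support to $\partial\Omega$. Set

$$\Phi=\sup_{\delta\le r\le r_0}\|\zeta\sqrt{h_\delta}\,a_r\|.$$

This is finite since $\|\zeta a_r\|\le C/r$. By (12), $\|\zeta\sqrt{h_\delta}\,b_r\|\le C\Phi$ in the same range.

For $\delta\le r\le r_0/8$, use (10) with $\chi=\zeta^2$ and $N=\lceil r/\delta\rceil+2$, so that $r\le\rho\le4r$. By the edge property and (9), the left side is at least $c\,r^2\|\zeta\sqrt{h_\delta}\,a_r\|^2$. On the right, the first term is $O(\rho^2)$, and the second is at most $C\rho^2\Phi$ by (13). The third is at most $C\delta\rho(1+\Phi)$, by (7), (13) and the unweighted bounds $\|\phi\|\le C\rho$, $\|\nabla\phi\|\le C$. Together with the trivial bound for $r\geq r_0/8$, this gives $\Phi^2\le C(1+\Phi)$, and (11) follows.

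Finally, let $f_\delta=\max\{\sqrt{w_\delta}-\sqrt{\kappa_\delta},0\}$. As $h_\delta=\beta$ wherever $f_\delta\ne0$,

$$|D_sf_\delta|^2\le C\,(h_\delta+h_\delta(\cdot+s))\,|D_se_\delta|^2.$$

Thus (11) gives $\|\nabla f_\delta^r\|\le C$. Letting first $\delta$ and then $r$ tend to zero, we see that the weak limit $f$ of $f_\delta$ belongs to $H^1_{loc}$. By convexity $\sqrt{\tilde w}\le f+\sqrt\kappa$, and the Sobolev embedding completes the proof. ∎

## 4 CONVERGENCE OF THE STRAIN GRADIENTS

From now on $N=\lceil\delta^{-1/2}\rceil$, so that $\rho^2/\delta\to1$.

### 4.1 Regularity of the limit and weak convergence

Let $X=(\tilde h,\tilde e)$ and $\mathcal O=\{(h,A):\alpha<h<\beta,\ \det EA\ne0\}$. Choose cut-off functions $\theta_k\in C_c^\infty(\mathcal O)$ whose supports exhaust $\mathcal O$, with $\theta_{k+1}=1$ near the support of $\theta_k$. The sets $S_k=\{\theta_k(X)=1\}$ increase to $S$.

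**Lemma 4.1** *For every $\Theta\in C_c^\infty(\mathcal O)$ we have $\Theta(X)\in H^1_{loc}$. Define $\nabla X=\nabla(\theta_k(X)X)$ on $S_k$. Then, for a.e. $x_0\in S_k$ and every finite $p\geq1$, the discs $B_r$ centred at $x_0$ satisfy*

$$|B_r\setminus S_{k+1}|=O(r^p),\qquad\operatorname{av}_{B_r}|X-X(x_0)-(x-x_0)\cdot\nabla X(x_0)|^p=o(r^p).\tag{14}$$

*Furthermore, for every kernel,*

$$h_\delta\nabla e_\delta^\rho\rightharpoonup\tilde h\nabla\tilde e\quad\text{in }L^2(K\cap S_k).\tag{15}$$

The definition of $\nabla X$ is independent of $k$, by the locality of Sobolev gradients. It gives (2) a meaning on $S$.

**Proof** Write $H=h_\delta^\rho$ and $P=e_\delta^\rho$. For $x'\in x+Q_\rho$,

$$|P(x)-e_\delta(x')|+\rho|\nabla P(x)|+\rho^2|\nabla^2P(x)|\le C\rho\,b_{2\rho}(x').\tag{16}$$

Square this, multiply by $h_\delta(x')$ and average over $x'$ with the kernel. By (11),

$$\int_KH\,(|\nabla P|^2+\rho^2|\nabla^2P|^2)\le C.$$

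Next,

$$(EP)\nabla H=\operatorname{div}\tau_\delta^\rho-\frac1\rho\int h_\delta(x+\rho\xi)\,E\big(P(x)-e_\delta(x+\rho\xi)\big)\nabla\eta(\xi)\,d\xi$$

is bounded in $L^2$, by (8), (11) and (16). Where $(H,P)$ lies in the support of $\Theta$, both $H^{-1}$ and $(EP)^{-1}$ are bounded. Hence $\Theta(H,P)$ is bounded in $H^1$.

By Lemma 3.1(a) and (6), $P\to\tilde e$ in measure on $G$. By Lemma 3.1(b), $H\to\tilde h$ in measure on $S$. The same holds off $G$, because there the weak limit of $H\in[\alpha,\beta]$ is an endpoint. Considering $S$, $G\setminus S$ and $\Omega\setminus G$ in turn, we get $\Theta(H,P)\to\Theta(X)$ in measure, and therefore weakly in $H^1$.

In the plane, an $H^1$ function has an expansion as in the second part of (14) at almost every point, for all finite $p$; see Section 6.1 of [15]. Apply this to $\theta_k(X)$, which is one at $x_0$ and zero off $S_{k+1}$. This gives the first part of (14). Applying it to $\theta_{k+1}(X)X$ gives the second, since by Lemma 3.3 and Hölder's inequality the contribution of $B_r\setminus S_{k+1}$ is negligible.

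For (15), put $Z_\delta=\theta_{k+1}(H,P)\nabla P$. The estimates above give $\|Z_\delta\|\le C$ and $\|\nabla Z_\delta\|_{L^1}\le C/\rho$. On $K\cap S_k$, outside a set whose area tends to zero,

$$\nabla P=Z_\delta=\nabla\big(\theta_{k+1}(H,P)P\big).$$

Hence $Z_\delta\rightharpoonup\nabla\tilde e$ on $K\cap S_k$. Since $h_\delta\nabla P$ is bounded in $L^2$ by (16) with $x'=x$, it has the same weak limit there as $h_\delta Z_\delta$.

Take $r=\delta^{3/4}$. For a test function $\chi$,

$$\Big|\int\chi\,(h_\delta-h_\delta^r)Z_\delta\Big|\le Cr\|\nabla(\chi Z_\delta)\|_{L^1}\le Cr/\rho\to0.$$

Thus $(h_\delta-h_\delta^r)Z_\delta\rightharpoonup0$ in $L^2$. Now Lemma 3.1(b) gives (15). ∎

Let $U_\delta(x,\xi)=\rho^{-2}v_x(\rho\xi)$. By (11), we may assume that $h_\delta U_\delta\rightharpoonup\mathcal V$ in $L^2(K;H^1(Q_2))$ for every $K$. For $x\in S$, let $U(x,\cdot)$ be the unique homogeneous quadratic vector field whose strain is $\xi\cdot\nabla\tilde e(x)$.

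**Lemma 4.2** *For a.e. $x\in S$, $\mathcal V(x,\cdot)=\tilde h(x)U(x,\cdot)$ on $Q_1$.*

**Proof** We have $\partial_je_\delta^\rho(x)=-\int\partial_j\eta\;e_\xi(U_\delta)\,d\xi$. Using (15) for a countable dense family of kernels, we see that $\mathcal V-\tilde hU$ has constant strain in $Q_1$. It is therefore affine in $\xi$. On the other hand, (11) with $r=t\rho$ gives $\int_K\operatorname{av}_{Q_t}|\mathcal V|^2\le Ct^4$ for $0<t<1$. The field $\tilde hU$ obeys such a bound on $K\cap S_k$. Letting $t\to0$ shows that the affine difference vanishes. ∎

We shall need to replace lattice means by integrals. Let $v$ be continuous and piecewise linear on the rescaled mesh, which has size $1/N$, and let $\psi$ be a fixed affine function. With $\xi=s/\rho$,

$$|\langle v\rangle-\operatorname{av}_{Q_1}v|+|\langle\psi\,\partial_jv\rangle-\operatorname{av}_{Q_1}\psi\,\partial_jv|\le CN^{-1/2}\|v\|_{H^1(Q_2)}.\tag{17}$$

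Indeed, pair the triangles which share an edge parallel to the $j$th axis. Each resulting parallelogram contains one point of $N^{-1}\mathbb Z^2$, and $\partial_jv$ is constant on it. The union of the $(2N+1)^2$ parallelograms concerned differs from $Q_1$ by a set of area $O(1/N)$.

### 4.2 Strong convergence

**Theorem 4.1 (Convergence at the scale $\sqrt\delta$)** *The nonnegative functions*

$$d_\delta=\rho^{-2}\big\langle h_\delta W(D_se_\delta-s\cdot\nabla\tilde e)+R_s\big\rangle$$

*tend to zero in measure on $S$.*

**Proof** Fix $k$. Let $M=(M_1,M_2)$ equal $\nabla\tilde e$ on $S_{k+1}$ and zero elsewhere. In this proof, define $d_\delta$ everywhere by using $M$ in place of $\nabla\tilde e$.

We first divide (10) by $\rho^2$ and pass to the limit. On the left,

$$\rho^{-2}\langle h_\delta W(D_se_\delta)+R_s\rangle=d_\delta+h_\delta\big\langle E(\xi\cdot M):e_\xi(U_\delta)-W(\xi\cdot M)\big\rangle.$$

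By (11), (17) and Lemma 4.2, the last term converges in distributions to

$$\tilde h\operatorname{av}_{Q_1}W(\xi\cdot M)=\tfrac13\tilde h\sum_jW(M_j).$$

On the right, $\rho^{-2}\langle D_s\chi\rangle\to\frac16\Delta\chi$ uniformly, and $h_\delta y_\delta\rightharpoonup\tilde h(\tilde w-\kappa)$ in $L^1$ by Lemma 3.1. Also

$$\rho^{-2}h_\delta\phi=h_\delta\langle U_\delta\rangle\rightharpoonup\tfrac16F\ \text{ in }L^2,\qquad F=6\operatorname{av}_{Q_1}\mathcal V.$$

Since $\rho^{-2}\sqrt{h_\delta}\,\phi$ is bounded in $L^2$, Lemma 3.1 allows us to replace $\sigma_\delta$ by $\tilde\sigma$ in the second term of (10). The third term is $O(\delta\rho)=o(\rho^2)$. Hence $d_\delta$ converges to a Radon measure $\nu\geq0$ satisfying

$$6\int\chi\,d\nu+2\int\chi\,\tilde h\sum_jW(M_j)=\int\Delta\chi\;\tilde h(\tilde w-\kappa)+\int F\cdot\tilde\sigma\nabla\chi.\tag{18}$$

Put $\mathcal L(\nabla e)=2\operatorname{div}e-\nabla\operatorname{tr}e$, so that $\Delta u=\mathcal L(\nabla e(u))$ for every field $u$. By Lemma 4.2, $F=\tilde h\Delta_\xi U=\tilde h\mathcal L(\nabla\tilde e)$ on $S$.

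We next show that $\nu$ has density zero a.e. on $S_k$. Let $Y=\theta_{k+1}(X)\tilde e\in H^1_{loc}$. Let $x_0\in S_k$ satisfy (14) and $\tilde w(x_0)=\kappa$, and be an $L^2$ Lebesgue point of $\nabla Y$ and $M$. Values at $x_0$ carry the subscript $0$. Take $\chi(x)=\hat\chi((x-x_0)/r)$, where $\hat\chi\geq0$ is smooth, is supported in the unit disc, and equals one on the disc of radius $\frac12$. Write $\approx$ for equality up to $o(r^2)$.

Each integrand below is bounded by $Cr^{-2}$ times a fixed function in $L^{3/2}_{loc}$. By (14), its integral over $B_r\setminus S_{k+1}$ is negligible. In particular, the first term on the right of (18) is $\approx0$. For the second,

$$\begin{aligned}\int F\cdot\tilde\sigma\nabla\chi&\approx\int\mathcal L(\nabla Y)\cdot\tilde\tau\nabla\chi=\int\mathcal L(\nabla Y-\nabla Y(x_0))\cdot\tilde\tau\nabla\chi\\&\approx\int\mathcal L(\nabla Y)\cdot\tau_0\nabla\chi.\end{aligned}$$

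The equality uses $\operatorname{div}\tilde\tau=0$. The last step uses $\int\nabla\chi=0$ and

$$\|\nabla Y-\nabla Y(x_0)\|_{L^2(B_r)}=o(r),\qquad\|\tilde\tau-\tau_0\|_{L^2(B_r)}=O(r^2).$$

Integrate by parts and replace $Y$ by $\tilde e$. The result is the distribution $\Delta\tilde u$ applied to $\tau_0\nabla\chi$, which equals

$$-h_0\int\Delta\chi\;\sigma_0:(\tilde e-e_0).$$

On $S$ we have $W(\tilde e)=W(e_0)$, that is, $-\sigma_0:(\tilde e-e_0)=W(\tilde e-e_0)$. By (14),

$$\int F\cdot\tilde\sigma\nabla\chi\approx h_0\int\Delta\chi\;W\big((x-x_0)\cdot M(x_0)\big)=2h_0\sum_jW(M_j(x_0))\int\chi.$$

This cancels the second term on the left of (18) up to $o(r^2)$. Thus $\nu(B_{r/2})=o(r^2)$.

Consequently $S_k$ is exhausted, up to a Lebesgue null set, by compact sets $K$ with $\nu(K)=0$. For these, $\limsup\int_Kd_\delta\le\nu(K)=0$. Since $k$ was arbitrary, the theorem follows. ∎

## 5 CONVERGENCE OF THE DESIGNS

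### 5.1 The energy difference between the two triangles

Let $\varphi_z$ be the scalar basis function of the node $\delta z$, $z=(i,j)$. Summation over its six triangles gives $\int h_\delta\nabla\varphi_z=-\frac\delta2\gamma_z$, where

$$\gamma_z=\begin{pmatrix}h^-_{i,j}-h^-_{i-1,j}+h^+_{i,j-1}-h^+_{i-1,j-1}\\[2pt] h^-_{i,j}-h^-_{i,j-1}+h^+_{i-1,j}-h^+_{i-1,j-1}\end{pmatrix}.\tag{19}$$

Let $\gamma_\delta$ equal $\gamma_z$ on the square $z$. By (4),

$$|\tilde\sigma(x)\gamma_\delta(x)|\le C\operatorname{av}_{x+Q_{2\delta}}h_\delta|\sigma_\delta-\tilde\sigma(x)|.$$

The right side tends to zero in $L^1$ by Lemma 3.1, so $\gamma_\delta\to0$ in measure on $S$. Put

$$\lambda_\delta=\min\{1,\ d_\delta+|\gamma_\delta|+|e_\delta-\tilde e|\}\ \text{ on }S,\qquad\lambda_\delta=1\ \text{ off }S.$$

Fix a kernel supported in $Q_{1/4}$. With a point $x_0$ we associate the window $\omega=x_0+Q_{\rho/2}$ and the weights $\eta_z=N^{-2}\eta((\delta z-x_0)/\rho)$, whose sum tends to one.

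**Lemma 5.1** *Along a subsequence, for a.e. $x_0\in S$, we have $\operatorname{av}_\omega\lambda_\delta\to0$, $\sup_\omega|y_\delta|=O(1)$, and*

$$\sum_z\eta_z(y_z^+-y_z^-)=\delta\,q(x_0)+o(\delta).\tag{20}$$

**Proof** By Theorem 4.1, Lemma 3.1 and (6), we may assume that $\operatorname{av}_\omega\lambda_\delta\to0$ and $h_\delta^\rho(x_0)\to\tilde h(x_0)>0$ for a.e. $x_0\in S$. Let $x_0$ also be a point of approximate continuity of $\tilde e$ and $\nabla\tilde e$.

The set $\{h_\delta\geq\tilde h(x_0)/2\}$ fills at least a fixed fraction of $x_0+Q_{\rho/4}$. We can therefore choose in this square points $x_\delta\in S$ such that

$$h_\delta(x_\delta)\geq\tilde h(x_0)/2,\quad d_\delta(x_\delta)\to0,\quad e_\delta(x_\delta)\to\tilde e(x_0),\quad\nabla\tilde e(x_\delta)\to\nabla\tilde e(x_0).$$

Put $\varepsilon=e_\delta-e_\delta(x_\delta)$ and $\ell(x)=(x-x_\delta)\cdot\nabla\tilde e(x_0)$. By the definition of $d_\delta$, the mean square of $\varepsilon-\ell$ over the triangles containing the points $x_\delta+s$ is $o(\rho^2)$. Since $\ell$ varies by $O(\delta)$ between neighbours, the edge property extends this to the other type. Thus, if $\omega'$ is the union of the triangles meeting $\omega$,

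$$\operatorname{av}_{\omega'}|\varepsilon-\ell|^2=o(\rho^2).\tag{21}$$

There are $O(N^2)$ such triangles and $N\rho\to1$. Hence $\varepsilon$, and with it $y_\delta$, is bounded on $\omega$.

With $\sigma=\sigma_\delta(x_\delta)$ we have

$$y_z^+-y_z^-=\sigma:(\varepsilon_z^+-\varepsilon_z^-)+\tfrac12E(\varepsilon_z^++\varepsilon_z^-):(\varepsilon_z^+-\varepsilon_z^-).$$

By (21), the weighted sum of the last term is $O(\rho)\,o(\rho)=o(\delta)$. The normal strain along the diagonal is continuous, so the first term equals

$$(\sigma_{11}+\sigma_{12})(\varepsilon_z^+-\varepsilon_z^-)_{11}+(\sigma_{12}+\sigma_{22})(\varepsilon_z^+-\varepsilon_z^-)_{22}.$$

The triangles $T^+_{i,j}$ and $T^-_{i,j+1}$ share a horizontal edge, so $(\varepsilon^+_{i,j})_{11}=(\varepsilon^-_{i,j+1})_{11}$. Write $\varepsilon=\ell+(\varepsilon-\ell)$ and sum the second part by parts. Neighbouring weights differ by $O(N^{-3})$, and (21) gives

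$$\sum_z\eta_z(\varepsilon_z^+-\varepsilon_z^-)_{11}=\delta\,\partial_2\tilde e_{11}(x_0)\sum_z\eta_z+N^{-1}o(\rho)=\delta\,\partial_2\tilde e_{11}(x_0)+o(\delta).$$

The vertical edges give $\delta\,\partial_1\tilde e_{22}(x_0)+o(\delta)$ for the other component. Since $\sigma\to\tilde\sigma(x_0)$, (20) follows. ∎

### 5.2 The limit checkerboard

**Theorem 5.1 (Amplitude and phase)** *In the setting of Section 2, assume (A) and let $S^*=\{x\in S:q(x)\ne0\}$. Then, for $1\le p<\infty$,*

$$h_\delta^\pm\to\tilde h\pm m(\tilde h)\operatorname{sgn}q\quad\text{in }L^p(S^*).$$

*In particular, $\bar h_\delta\to\tilde h$ in $L^p(S^*)$, whereas $|h_\delta-\tilde h|\to m(\tilde h)>0$ in $L^p(S^*)$.*

**Proof** We treat $A=K\cap S\cap\{q>0\}$. For $q<0$ the two types change roles.

Let $x_0\in A$ be as in Lemma 5.1. For each small $\delta$, at least one of the inequalities

$$\sum_z\eta_zy_z^+\geq\delta q(x_0)/3,\qquad\sum_z\eta_zy_z^-\le-\delta q(x_0)/3$$

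holds. Suppose the first does, and let $x\in\omega\cap S$ lie in a triangle of type $+$. Every $T_z^+$ with $\eta_z\neq0$ contains one of the points $x+s$. Hence (9) gives

$$\rho^2d_\delta(x)\geq\langle R_s(x)\rangle\geq c\,(\beta-h_\delta(x))\,\delta q(x_0).$$

Thus $\beta-h_\delta\le C\lambda_\delta$ on the part of $\omega$ of type $+$, with $C$ depending on $x_0$. The second inequality similarly gives $h_\delta-\alpha\le C\lambda_\delta$ on the part of type $-$. Therefore

$$\min\big\{\operatorname{av}_\omega(\beta-h_\delta^+),\ \operatorname{av}_\omega(h_\delta^--\alpha)\big\}\to0.\tag{22}$$

So one of $h_\delta^+$ and $h_\delta^-$ is nearly constant on $\omega$, and its differences between adjacent squares are small in the mean. Since $\operatorname{av}_\omega|\gamma_\delta|\to0$, formula (19) shows that the differences of the other are small as well. Hence

$$\operatorname{av}_\omega|D_s\bar h_\delta|\to0\qquad\text{for }s=(\delta,0)\text{ and }s=(0,\delta).$$

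Integrate this and (22) over $x_0\in A$. By dominated convergence and (6),

$$D_s\bar h_\delta\to0,\qquad\min\{\beta-h_\delta^+,\,h_\delta^--\alpha\}\to0\qquad\text{in }L^1(A).\tag{23}$$

By (6) again, $D_{\delta z}\bar h_\delta\to0$ in $L^1(A)$ for each fixed $z\in\mathbb Z^2$. Thus $\bar h_\delta-\bar h_\delta^{\,n\delta}\to0$ in $L^1(A)$ for each fixed integer $n$. Also $|\bar h_\delta^{\,n\delta}-h_\delta^{n\delta}|\le C/n$, because $h_\delta-\bar h_\delta$ has mean zero on every square. Let $n\to\infty$ slowly enough as $\delta\to0$. Lemma 3.1(b) then yields $\bar h_\delta\to\tilde h$ in $L^1(A)$.

The minimum in (23) equals $m(\bar h_\delta)-\frac12(h_\delta^+-h_\delta^-)$, so $\frac12(h_\delta^+-h_\delta^-)\to m(\tilde h)$ in $L^1(A)$. All these functions are bounded and $K$ is arbitrary, which completes the proof. ∎

### 5.3 Rotated meshes

Rotate the mesh through an angle $\vartheta$, and let $q_\vartheta$ be the expression (2) in the rotated coordinates. Since $E$ was not assumed isotropic, Theorem 5.1 applies with $q_\vartheta$.

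**Theorem 5.2 (Generic occurrence)** *There is a countable set of angles, depending only on the problem $(SJ)$, with the following property. For every other $\vartheta$ and every sequence satisfying (A), $q_\vartheta\ne0$ at almost every point of $S$ where $\nabla\tilde e\ne0$. This includes almost every point of $S$ where $\nabla\tilde h\ne0$.*

**Proof** By (14), the relations $\tilde w=\kappa$ and $\operatorname{div}\tilde\tau=0$ imply

$$\tilde\sigma:\partial_j\tilde e=0,\qquad\tilde\sigma\nabla\tilde h=-\tilde h\operatorname{div}\tilde\sigma\qquad\text{a.e. on }S.$$

The second relation gives the last assertion.

Fix one optimal displacement $u^0$, with strain $e$ and stress $\sigma$. The saddle points form a product set, so both $u^0$ and $\tilde u$ minimize $J_{\tilde h}$. By strict convexity of $W$, $e=\tilde e$ a.e. on $S$. Let $S^0$ be the set of points at which $e$ is approximately differentiable, $\det\sigma\ne0$, $\nabla e\neq0$, and $\sigma:\partial_je=0$ for $j=1,2$. Up to a null set it contains $S\cap\{\nabla\tilde e\ne0\}$, whatever the angle and the sequence.

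At a point of $S^0$, let $U$ be the homogeneous quadratic field with strain $\xi\cdot\nabla e$. If $a,b$ are the rotated unit axes, then

$$q_\vartheta=\sigma(a+b)\cdot\partial_a\partial_bU,\qquad q_{\vartheta+\pi/2}=\sigma(a-b)\cdot\partial_a\partial_bU.$$

Suppose that $q_\vartheta=0$ for all $\vartheta$. Since $\sigma$ is invertible, $\partial_a\partial_bU=0$ for every orthonormal pair. Hence $U=\frac12|\xi|^2c$ for a vector $c$. But then $0=\sigma:\partial_je=(\sigma c)_j$, so $c=0$, contrary to $\nabla e\ne0$.

Thus $q_\vartheta$ is a nonzero trigonometric polynomial of degree at most three, and has at most six zeros in $[0,2\pi)$. The areas of the sets $S^0\cap\{q_\vartheta=0\}$, $0\le\vartheta<2\pi$, therefore sum to at most $6|\Omega|$. Only countably many of them can be positive. ∎

### 5.4 The stiffness gained

**Theorem 5.3 (First-order error of the saddle value)** *Assume (A) and $\operatorname{dist}_{H^1}(u_\delta,\mathcal U)=o(\delta)$. The latter holds in particular for a conforming approximation, where $u_\delta\in\mathcal U$. Then*

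$$\liminf_{\delta\to0}\frac{\Pi_\delta-J^*}\delta\geq\frac12\int_Sm(\tilde h)|q|.$$

*Suppose in addition that the mesh is uniform on all of $\Omega$, that $\tilde u\in H^2(\Omega)^2$ with $I\tilde u$ admissible in the discrete problem, and that $|G\setminus S|=0$. Then (3) holds.*

**Proof** We have $J_{\tilde h}(u_\delta)\geq J^*-o(\delta)$. Since $h_\delta$ and $\tilde h$ have the same volume, (5) gives

$$\Pi_\delta-J_{\tilde h}(u_\delta)=\int_\Omega(h_\delta-\tilde h)y_\delta\geq\int_\Omega m(\tilde h)|y_\delta|.$$

For $f\geq0$, let $\mathcal Af(x_0)$ be the sum over $z$ of $\eta_z$ times the mean of $f$ on the square $z$. As $\int\eta_z\,dx_0=\delta^2$, we have $\int_\Omega f\geq\int_{K\cap S}\mathcal Af$.

For a.e. $x_0\in S$, (20) gives $\mathcal A|y_\delta|(x_0)\geq\frac\delta2|q(x_0)|-o(\delta)$. By (14), for each $\epsilon>0$ the set $\{|\tilde h-\tilde h(x_0)|>\epsilon\}$ fills a fraction $O(\rho^4)=o(\delta)$ of $\omega$. Since $y_\delta$ is bounded on $\omega$,

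$$\liminf\delta^{-1}\mathcal A\big(m(\tilde h)|y_\delta|\big)(x_0)\geq\tfrac12m(\tilde h(x_0))\,|q(x_0)|.$$

Fatou's lemma proves the first assertion.

Under the additional assumptions, the interpolation error is $O(\delta)$ in $H^1(\Omega)$ and $O(\delta^{3/2})$ in $L^2(\partial\Omega)$. Using $J_{h_\delta}(\tilde u)\le J^*$, we obtain

$$\Pi_\delta\le J_{h_\delta}(I\tilde u)\le J^*+\int_\Omega h_\delta\tilde\sigma:\nabla(I\tilde u-\tilde u)+o(\delta).$$

For quadratic $v$, the derivative $\partial_jIv$ on a triangle is the value of $\partial_jv$ at the midpoint of the edge parallel to the $j$th axis. Comparison with the centroid shows that the mean of $\nabla(Iv-v)$ on $T_z^\pm$ is $\pm\delta\mathcal Mv$, where

$$\mathcal Mv=\tfrac12\,\partial_1\partial_2v\otimes(1,1)-\tfrac16(\partial_1+\partial_2)\nabla v.$$

By the interpolation bound and the density of smooth fields, the same holds for $\tilde u$ with an error $o(\delta)$ in $L^2$. The last integral is therefore

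$$\delta\int_\Omega\tfrac12(h_\delta^+-h_\delta^-)\,\tilde\sigma:\mathcal M\tilde u+o(\delta)\le\delta\int_\Omega m(\bar h_\delta)\,|\tilde\sigma:\mathcal M\tilde u|+o(\delta).$$

Since $m$ is concave and $\bar h_\delta\overset{*}{\rightharpoonup}\tilde h$, the upper limit of the integral on the right is at most $\int_Gm(\tilde h)|\tilde\sigma:\mathcal M\tilde u|$. On $G$ we have $\nabla\tilde w=0$, and hence $\tilde\sigma:\mathcal M\tilde u=q/2$. ∎

## 6 EXAMPLES

### 6.1 An analytic solution with a forced checkerboard

Take an isotropic material with shear modulus $\mu$, the square $\Omega=(2,3)\times(0,1)$, and bounds $0\le\alpha<\frac1{10}$, $\beta=1$. Let $1/\delta$ be an integer. Put

$$\tilde u=(-x_2,x_1)\log|x|,\qquad\tilde h=|x|^{-2},\qquad V=\int_\Omega\tilde h.$$

In polar coordinates $\tilde\sigma$ is a pure shear of magnitude $\mu$. Hence $\tilde w$ is constant, $\det\tilde\sigma=-\mu^2$ and $\operatorname{div}\tilde\tau=0$. Apply the traction $t=\tilde\tau n$ on the whole boundary, and take displacements modulo rigid motions. Then $(\tilde u,\tilde h)$ solves $(SJ)$, and $S=\Omega$.

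The solution is unique. The displacement is unique because $\tilde h>0$. Any optimal design $h$ satisfies $0=\operatorname{div}(h\tilde\sigma)=\tilde\tau\nabla(h/\tilde h)$, so $h=\tilde h$ by the volume constraint.

Assumption (A) holds for every choice of discrete solutions. Indeed, $J_{V/|\Omega|}(u_\delta)\le\Pi_\delta\le0$ bounds $u_\delta$. For $h\in\mathcal H$ and smooth $v$ we have $J_h(u_\delta)\le\Pi_\delta\le J_{h_\delta}(Iv)$, which shows that every weak limit is a saddle point.

Formula (2) gives

$$q=-\mu\,\frac{(x_1-x_2)^2(x_1+x_2)}{|x|^4}<0.$$

By Theorems 5.1 and 5.3, every sequence of discrete optima satisfies

$$h_\delta^+\to\alpha,\qquad h_\delta^-\to2|x|^{-2}-\alpha\qquad\text{in }L^p(\Omega),\quad p<\infty,$$

$$\Pi_\delta=J^*+\frac{\mu\delta}2\int_\Omega\big(|x|^{-2}-\alpha\big)\frac{(x_1-x_2)^2(x_1+x_2)}{|x|^4}\,dx+o(\delta).$$

### 6.2 The condition $q\ne0$ cannot be dropped

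On the boundary of the unit square prescribe $u=Ax$, with $A$ symmetric and $\det EA\ne0$. Let $1/\delta$ be even and $0\le c\le m(V)$. Take $u_\delta=Ax$, and $h_\delta=V+c(-1)^{i+j}$ on both triangles of the square $(i,j)$.

The energy density is constant and the vectors (19) vanish, so this is a discrete saddle point. Here $S=\Omega$ and $q=0$. The amplitude $c$ is arbitrary. Moreover $\bar h_\delta=h_\delta$, so for $c>0$ the mean-value strategy does not converge strongly.

## 7 CONCLUSIONS

On the uniform mesh with parallel diagonals, optimality forces a checkerboard wherever the sheet is grey and biaxially stressed and $q\ne0$. Its limiting amplitude is the largest which the bounds allow, and its phase is the sign of $q$. This also explains the success of the mean-value strategy of [4] on that set. Once one family of triangles sits at a bound, nodal equilibrium leaves the other family no freedom to oscillate.

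We have not determined the limit pattern where the stress is uniaxial, or on other meshes. The results concern exact discrete optima. In the setting of (3) the checkerboard is worth only $O(\delta)$ in the objective, so an algorithm stopped at a fixed tolerance need not display it in full.
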